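# THE PRICE OF REMOVING NESTING FROM COMPLETE INVARIANTS OF GRAPHS IN $\mathbb{R}^n$

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A straight-line graph in $\mathbb{R}^n$ is determined up to rigid motion by its Nested Centered Distribution, which stores one record for every sequence of $n$ vertices in a tree of nested multisets. We ask what happens if the tree is replaced with a single multiset. Completeness is then lost in every dimension $n\ge2$. Longer sequences restore it, and the necessary length is polynomial in $n$, whatever the number of vertices. This length is at least $\frac12n\log_2n-n$ and at most $O(n^7\log^3n)$. For graphs with rational coordinates, it is $\Theta(n\log n)$. The general upper bound follows from a new reconstruction theorem: if a finite subgroup of $\mathrm{GL}_n(\mathbb C)$ acts on any finite set, every subset is determined up to this action by its deck of order polynomial in $n$.

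## 1 MOTIVATIONS, THE FLATTENING PROBLEM, AND NEW RESULTS

A *Euclidean graph* $G\subset\mathbb R^n$ has a finite set $V(G)$ of unordered vertices, some pairs of which are joined by segments. Molecules are the main examples. We write $G\cong F$ if a rigid motion maps $G$ onto $F$. An invariant is *complete* if it takes equal values only when $G\cong F$.

The manuscript *Complete and Lipschitz continuous invariants of graphs under geometric isomorphism in $\mathbb R^n$*, called the *NCD paper* below, builds a complete invariant in two stages. First, each sequence of $n$ vertices produces a record of distances and incident edges, its Centered Representation. Second, these records are grouped by common initial vertices into the Nested Centered Distribution $\mathrm{NCD}(G;n)$.

Section 5 of the NCD paper remarks that nesting was needed to recover the edges. The reconstruction given there does use it, but no obstruction to an invariant without nesting is proved. Such an invariant would be a plain histogram, obtained by summing over sequences of vertices once.

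**Problem 1.1** (completeness without nesting)**.** *Collect the Centered Representations of all sequences of $h$ vertices of $G\subset\mathbb R^n$ in one multiset.*

*(a) necessity: does this multiset fail to be complete at the original order $h=n$?*

*(b) repair: is it complete at some order $h$ independent of the number of vertices?*

*(c) price: how fast does the least such order grow with $n$?* ∎

The difficulty is that one record sees the edges at only $h$ vertices. If the vertex set is symmetric, different records can be superimposed in many ways. The number of symmetries is unbounded already in the plane.

**The main contribution** is Theorem 4.2. It answers (a) for $n\geq 2$ and (b) positively, and shows that the price in (c) is superlinear but polynomial.

## 2 PAST WORK ON COMPLETE INVARIANTS AND RECONSTRUCTION FROM DECKS

**Clouds without edges** have a complete invariant without nesting, see Widdowson & Kurlin (2023), because one suitable record locates all points. Delle Rose et al. (2023) proved the completeness of a Weisfeiler–Leman test, which is nested. The degree bounds of Hordan et al. (2026) for separating polynomials depend on the number of points.

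**Decks under abelian groups.** The $k$-deck of a set counts its subsets of size at most $k$ up to a group action. Grünbaum & Moore (1995) proved that correlations of order at most 6 determine a non-negative rational function on a finite cyclic group up to translation. They also showed that no fixed order works for real functions. Keleti & Kolountzakis (2006) found all cyclic groups where 3-decks determine sets. For other finite abelian groups, see Pebody (2004) and Agulnick & Busick-Warner (2026). We borrow from this literature the Galois symmetry of Fourier supports.

**Decks under general groups.** For a finite group $\Gamma$, the method of Alon et al. (1989) gives the order $1+\log_2|\Gamma|$, which is unbounded in a fixed dimension. Maynard & Siemons (2005) give further bounds for permutation groups. The closest work is Radcliffe & Scott (2006), who bound the order through a normal subgroup and its quotient.

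By Jordan's theorem, a finite subgroup of $\mathrm{GL}_n(\mathbb C)$ has an abelian normal subgroup of bounded index. Passing from this subgroup to the whole group by power sums multiplies the order by the index, which can be factorial in $n$. We know of no earlier bound that is polynomial in $n$ for all finite linear groups.

## 3 FROM FLAT DISTRIBUTIONS OF GRAPHS TO DECKS OF PATTERNS

The center of mass of $V(G)$ is always placed at $0$, so only rotations remain. The *signed distance* between vertices $p,q$ is $|p-q|$ if they are adjacent and $-|p-q|$ otherwise. Distances to the origin carry no sign. Part (a) below extends Definition 3.3 of the NCD paper to sequences of any length.

**Definition 3.1** (Flat Centered Distribution FCD)**.** *Let $P=(p_1,\dots,p_h)$ be vertices of $G\subset\mathbb R^n$, with repetitions allowed.*

*(a) The* Centered Representation $\mathrm{CR}(G;P)$ *consists of*

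- *the sign of $\det(p_1,\dots,p_n)$, taken to be $0$ if $h<n$;*
- *the matrix of signed distances between $0,p_1,\dots,p_h$;*
- *the multiset, over all other vertices $q$, of the columns of signed distances from $q$ to $0,p_1,\dots,p_h$.*

*(b) The* Flat Centered Distribution $\mathrm{FCD}(G;h)$ *is the multiset of $\mathrm{CR}(G;P)$ for all $P\in V(G)^h$.*

*(c) Let $h(n)$ be the least order at which* FCD *is complete for all graphs in $\mathbb R^n$. Define $h_{\mathbb Q}(n)$ in the same way for graphs with rational coordinates.* ∎

**Definition 3.2** (patterns, decks, and the number $r(\Gamma)$)**.** *Let a finite group $\Gamma$ act on a finite set $\Omega$. A* pattern *is a vector $z\in\{0,1\}^\Omega$, or equivalently a subset of $\Omega$. Patterns $z,z'$ have* equal $k$-decks *if every polynomial of degree at most $k$ has the same mean on the orbits $\Gamma z$ and $\Gamma z'$. Let $r(\Gamma)$ be the least $k$ such that, for every $\Omega$, equal $k$-decks imply $\Gamma z=\Gamma z'$.* ∎

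The mean of the monomial $\prod_{\omega\in X}x_\omega$ is the proportion of images of $z$ that contain $X$. Hence Definition 3.2 agrees with the usual notion of a deck.

**Lemma 3.3** (from patterns to graphs)**.** *Let $n\ge2$ and let a finite group $\Gamma\subset\mathrm{SO}(n)$ act on $\Omega$.*

*(a) Let graphs $G(z)$, $z\in\{0,1\}^\Omega$, share a vertex set and satisfy $G(\gamma z)=\gamma G(z)$. Suppose that the edges at each vertex depend on at most one coordinate of $z$. If $z,z'$ have equal $h$-decks, then $\mathrm{FCD}(G(z);h)=\mathrm{FCD}(G(z');h)$.*

*(b) There is such a family in which $G(z)\cong G(z')$ only if $\Gamma z=\Gamma z'$. Hence $h(n)\ge r(\Gamma)$.* ∎

**Example 3.4** (14 vertices and 3 edges in $\mathbb R^2$)**.** Take the vertices $\zeta^j$ and $2\zeta^j$, where $\zeta=e^{2\pi i/7}$. Join $\zeta^j$ to $2\zeta^j$ for $j\in\{0,1,3\}$ in $G$, and for $j\in\{0,-1,-3\}$ in $F$. In both index sets, each non-zero difference modulo 7 occurs once, so their 2-decks under $\mathbb Z_7$ agree. The sets are not translates of each other. Thus $\mathrm{FCD}(G;2)=\mathrm{FCD}(F;2)$, although $G\not\cong F$. ∎

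**Example 3.5** (binary digits on coordinate axes)**.** Let $n\geq2$ and $\ell=\lceil\log_2n\rceil$. Number the axes of $\mathbb R^n$ by $i=0,\dots,n-1$. On every axis, put vertices at $1,2,\dots,2\ell$ and at $-\ell(2\ell+1)$. On axis $i$, join $2j-1$ to $2j$ if the $j$-th binary digit of $i$ is 1.

The resulting graph $G_n$ consists of isolated vertices and $\beta(n)$ disjoint edges, where $\beta(n)$ counts the ones in the binary expansions of $0,\dots,n-1$. Appendix C shows that no rotation maps $G_n$ to its mirror image, yet their FCDs coincide at all orders below $\beta(n)$. ∎

**Lemma 3.6** (from graphs to patterns)**.** *Let $\Gamma$ be the group of permutations of $V(G)$ induced by rotations of $\mathbb R^n$. Then $\Gamma$ embeds in $\mathrm{SO}(n)$. If $k\ge r(\Gamma)$ and $\mathrm{FCD}(G;n+k)=\mathrm{FCD}(F;n+k)$, then $G\cong F$.* ∎

Lemmas 3.3 and 3.6 are proved in Appendix A.

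## 4 POLYNOMIAL BOUNDS ON THE LEAST COMPLETE ORDER

Section 3 identifies $h(n)$, up to an additive $n$, with the largest $r(\Gamma)$ over finite groups $\Gamma\subset\mathrm{SO}(n)$. In the next theorem, the action on $\Omega$ need not be related to the linear action.

**Theorem 4.1** (decks under finite linear groups)**.** *There is an absolute constant $C$ such that $r(\Gamma)\le Cn^7\log^3n$ for all $n\ge2$ and all finite groups $\Gamma\subset\mathrm{GL}_n(\mathbb C)$.* ∎

The proof in Appendix B finds a large abelian subgroup $B$ and separates any two $B$-orbits by a bounded polynomial of low degree, with a gap that is an absolute constant. This step uses the fact that patterns take only the values 0 and 1. The constant gap allows a weighted halving argument, in which the Jordan index enters only through its logarithm.

**Theorem 4.2** (the price of removing nesting)**.** *Let $n\ge2$.*

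*(a) We have $h(n)>n$, so $\mathrm{NCD}(G;n)$ becomes incomplete when its nesting is forgotten.*

*(b) For arbitrary graphs, $\frac12n\log_2n-n\le h(n)\le O(n^7\log^3n)$.*

*(c) For rational coordinates, $\frac12n\log_2n-n\le h_{\mathbb Q}(n)\le n\log_2n+O(n)$.*

*(d) In low dimensions, $4\le h(2)\le8$ and $8\le h(3)\le15$.* ∎

Theorem 4.2 is proved in Appendix C.

Table 1: Lengths of vertex sequences that give a complete invariant.

| graphs | nested, sufficient length | flat, least length |
|---|---|---|
| in $\mathbb R^2$ | 2 | between 4 and 8 |
| in $\mathbb R^3$ | 3 | between 8 and 15 |
| with vertices in $\mathbb Q^n$ | $n$ | $\Theta(n\log n)$ |
| in $\mathbb R^n$ | $n$ | between $\Omega(n\log n)$ and $O(n^7\log^3n)$ |

## 5 LIMITATIONS AND SIGNIFICANCE

**Main conclusion.** Nesting can be exchanged for longer sequences at a polynomial price, but no constant factor in length suffices. Consider a model that applies any function to each Centered Representation, sums the results once, and then processes the sum. In $\mathbb R^3$, every such model on sequences of 7 vertices confuses some non-equivalent graphs, while nested sequences of 3 vertices distinguish them all.

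All these failures rely on symmetric vertex sets. If the group in Lemma 3.6 is trivial, the order $n+1$ suffices.

We have not found the exact growth of $h(n)$ for real coordinates. The exponent 7 is unlikely to be optimal, and we do not know whether $h(n)=O(n\log n)$. We also do not claim a polynomial-time reconstruction of a graph from its FCD.

## A PROOFS OF THE REDUCTIONS FROM SECTION 3

***Proof of Lemma 3.3.*** **(a)** For a fixed sequence $P$, the record $\mathrm{CR}(G(z);P)$ depends on at most $h$ coordinates of $z$. The multiplicity of any given record in $\mathrm{FCD}(G(z);h)$ is therefore a polynomial of degree at most $h$ in $z$. This polynomial is $\Gamma$-invariant, so its value at $z$ equals its mean on $\Gamma z$.

**(b)** Write $\Omega=\{\omega_1,\dots,\omega_N\}$. Choose a basis of unit vectors $v_1,\dots,v_n$ with trivial stabilizers in $\Gamma$. Consider the points
$$v_1,\ 2v_2,\ \dots,\ nv_n,\quad (n+1)v_1,\ \dots,\ (n+2N)v_1,$$
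and let $w\ne0$ be their sum. Add $y$ and $-y-w$ for a generic distant point $y$. All chosen points have distinct norms and trivial stabilizers. The union of their $\Gamma$-orbits has center of mass $0$ and is our vertex set.

For every $\gamma\in\Gamma$, draw the path $\gamma v_1,2\gamma v_2,\dots,n\gamma v_n$. Also join $(n+2j-1)\gamma v_1$ to $(n+2j)\gamma v_1$ whenever $z(\gamma\omega_j)=1$. These graphs satisfy the hypotheses of (a).

A rotation mapping $G(z)$ to $G(z')$ sends the path $v_1,\dots,nv_n$ to one of its $\Gamma$-images. So it agrees on a basis with some $\gamma\in\Gamma$. Then $G(\gamma z)=G(z')$ and $\gamma z=z'$. □

***Proof of Lemma 3.6.*** Put $V=V(G)$. The group $\Gamma$ acts faithfully and orthogonally on the linear span $U$ of $V$. If $U\ne\mathbb R^n$, extend this action by its determinant on one normal line and trivially on the remaining directions. This embeds $\Gamma$ in $\mathrm{SO}(n)$.

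A record gives the Gram matrix, and hence the rank, of its first $n$ vertices. Keep only the records where this rank is largest, so that these vertices span $U$. Each such record locates them up to rotation. Indeed, the sign fixes the orientation if $U=\mathbb R^n$, while any linear isometry between proper subspaces extends to a rotation.

The distances then locate all vertices, and their signs give the neighbors of the last $k$ vertices of the sequence. In particular, after rotating $F$, we may assume that $V(F)=V$.

Let $\Omega=V\times2^V$. Let $z_G\subset\Omega$ be the set of *stars* $(p,N_G(p))$, where $N_G(p)$ is the set of neighbors of $p$. Every retained record determines the $\Gamma$-orbit of a sequence of $k$ stars. Each sequence of $k$ stars arises once for each spanning sequence in $V^n$. Hence every orbit $O\subset\Omega^k$ contains equally many sequences from $z_G$ and from $z_F$.

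For $(\omega_1,\dots,\omega_k)\in O$, this number divided by $|O|$ is the mean of $x_{\omega_1}\cdots x_{\omega_k}$ on the orbit of the pattern. Since $x_\omega^2=x_\omega$ on patterns, lower degrees are covered too. So $z_G,z_F$ have equal $k$-decks, and $z_F\in\Gamma z_G$. This means that $G\cong F$. □

## B PROOF OF THEOREM 4.1 FOR FINITE LINEAR GROUPS

Polynomials have complex coefficients and real variables, so complex conjugation preserves their degree. Inner products are linear in the first argument.

Collins (2007) proved that, for $n\ge71$, any finite subgroup of $\mathrm{GL}_n(\mathbb C)$ has an abelian normal subgroup of index at most $(n+1)!$. So $\Gamma$ has an abelian normal subgroup $A$ with
$$[\Gamma:A]\le J:=(\max\{n,71\}+1)!,\qquad \log J=O(n\log n).$$

Write the character group $\hat A$ additively, with the action $(\gamma\chi)(a)=\chi(\gamma^{-1}a\gamma)$. The $s\le n$ distinct characters of $A$ occurring in $\mathbb C^n$ generate $\hat A$ and are permuted by $\Gamma$. Let $Q$ be the resulting group of $s\times s$ permutation matrices. Then $\hat A$ is a quotient of the $Q$-module $\mathbb Z^s$. In particular, every subgroup of $A$ or $\hat A$ is generated by $n$ elements.

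For a pattern $z$ and $\chi\in\hat A$, put
$$u_\chi(z)=\frac1{|A|}\sum_{a\in A}\overline{\chi(a)}\,az\in\mathbb C^\Omega,\qquad S(z)=\{\chi:u_\chi(z)\ne0\}.$$
Then $az=\sum_\chi\chi(a)u_\chi(z)$ and $u_{\gamma\chi}(\gamma z)=\gamma u_\chi(z)$. The zero pattern is recognized by its 1-deck. So we assume that $z\ne0$, which gives $0\in S(z)$.

Since $z$ is rational, Galois conjugation shows that if $\chi\in S(z)$, then $S(z)$ contains all generators of $\langle\chi\rangle$. Every element of a finite cyclic group is a sum of two or three generators, by the Chinese remainder theorem. Therefore
$$\text{any multiple of an element of }S(z)\text{ is a sum of three elements of }S(z).\tag{1}$$

We also use the vector-valued polynomials of degree $j$
$$v^j_\psi(z)=\sum_{\chi_1+\dots+\chi_j=\psi}u_{\chi_1}(z)\otimes\dots\otimes u_{\chi_j}(z).$$
They satisfy $v^j_\psi(az)=\psi(a)v^j_\psi(z)$ and $|v^j_{\gamma\psi}(\gamma z)|=|v^j_\psi(z)|$. The summands are orthogonal, so $v^j_\psi(z)\ne0$ whenever $\psi$ is a sum of at most $j$ elements of $S(z)$.

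For a $\Gamma$-orbit $O\subset\hat A$, let $L_O(z)$ be the subgroup generated by $S(z)\cap O$. Note that $L_O(\gamma z)=\gamma L_O(z)$. Set $t=\lceil n^2+n^2\log_2n\rceil$.

**Lemma B.1** (few generators)**.** *The group $L_O(z)$ is generated by at most $t$ elements of $S(z)\cap O$.*

***Proof.*** Write $S(z)\cap O=X\chi$ with $X\subset Q$. It suffices to generate the integer span of $X\subset\mathbb Z^{s\times s}$ by $t$ members of $X$. Start with a maximal linearly independent subset. It has at most $n^2$ vectors of length at most $\sqrt n$, so its lattice has covolume at most $n^{n^2/2}$. Adding a member of $X$ outside the current lattice at least halves the covolume. The covolume of an integer lattice is at least 1, so there are at most $\frac12n^2\log_2n$ additions. □

Call a union $Z$ of two distinct $\Gamma$-orbits of patterns a *$k$-pair* if their $k$-decks agree. Call $Z$ *balanced* if, for every $O$, the group $L_O(z)$ is the same for all $z\in Z$.

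**Lemma B.2** (balancing)**.** *If $\Gamma$ has a $(k+2t\lceil\log_2J\rceil)$-pair with $k\geq1$, then some subgroup of $\Gamma$ containing $A$ has a balanced $k$-pair.*

***Proof.*** Suppose that $L_O$ is not constant on the given pair $Z$. Choose $z_0\in Z$ such that $L=L_O(z_0)$ has the largest size. Let $H\supset A$ be the stabilizer of $L$ in $\Gamma$, and let $Z'=\{z\in Z:L_O(z)=L\}$. Each $\Gamma$-orbit meets $Z'$ in at most one $H$-orbit.

Take the generators $\chi_i$ of $L$ from Lemma B.1. The polynomial $\prod_i|u_{\chi_i}|^2$ has degree at most $2t$ and is positive at $z_0$. If it is non-zero at $z\in Z$, then $L_O(z)\supset L$, so $z\in Z'$ by maximality. The sum $W$ of its $H$-translates is non-negative, is $H$-invariant, and vanishes on $Z\setminus Z'$.

The means of $W$ on the two $\Gamma$-orbits are equal and positive. Hence each of these orbits meets $Z'$ in exactly one $H$-orbit, on which $W$ is a positive constant. The mean of any polynomial $f$ on this $H$-orbit is the ratio of the means of $Wf$ and $W$ on the $\Gamma$-orbit.

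So $Z'$ is a pair for $H$, with the order reduced by $2t$. Also $H\ne\Gamma$, since $Z'\ne Z$. Repeat the argument with $H$ and its orbits in $\hat A$. The index of $A$ is at least halved each time, so there are at most $\log_2J$ steps. □

From now on, $\Gamma$ denotes the subgroup from Lemma B.2, $Q$ is its permutation group, and $Z$ is a balanced $k$-pair with $k\ge6tn$. The groups $L_O=L_O(z)$ are now $\Gamma$-invariant. By (1) and Lemma B.1,
$$v_\psi^{3t}\text{ has no zeros on }Z\text{ for any }\psi\in L_O.\tag{2}$$

Let $Q_i\subset Q$ be the stabilizer of the $i$-th basis vector, and put
$$c=\sum_{i=1}^s\sum_{g\in Q_i}g.$$
The inner sum is $|Q_i|$ times an orthogonal projection whose image contains the $i$-th basis vector. So $c$ is a positive definite integer matrix with $\det c\le(n\cdot n!)^n$.

Call the primes dividing $2\det c$ *exceptional*. Their number $\nu$ is $O(n^2\log n)$. Split $A=A_0\times B$, where $A_0$ is the product of the Sylow subgroups for exceptional primes. Then $\hat A=\hat A_0\oplus\hat B$. Put
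$$K_O=L_O\cap\hat B,\qquad K=\bigcup_OK_O.$$
The $\hat B$-component of a character is a multiple of that character. Hence, for $z\in Z$, the Fourier expansion of $b\mapsto bz$ on $B$ involves only characters from $K$.

**Lemma B.3** (bounded extensions of characters)**.** *For $z\in Z$ and $\chi\in K$, there is a polynomial $\theta_\chi$ of degree at most $d=6tn^2$ such that*
$$\theta_\chi(z)=1,\qquad|\theta_\chi(w)|\le1,\qquad\theta_\chi(bw)=\chi(b)\theta_\chi(w)\quad\text{for all }w\in Z,\ b\in B.$$

***Proof.*** For $\chi=0$, take $\theta_0=1$. Since $2c\,\mathbb Z^s\supset2\det(c)\,\mathbb Z^s$, the map $2c$ is surjective, and hence bijective, on $\hat B$. It maps the invariant subgroup $K_O$ into itself, and hence onto itself. So any $\chi\in K_O$ can be written as
$$\chi=2c\eta=2(\psi_1+\dots+\psi_s),\qquad\psi_i=\sum_{g\in Q_i}g\eta,\quad\eta\in K_O.$$
Each $\psi_i\in K_O$ is fixed by $Q_i$, so its orbit $\Gamma\psi_i$ has at most $n$ elements. Writing $v=v^{3t}$, define
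$$U_i(w)=\Big(\prod_{\psi\in\Gamma\psi_i\setminus\{\psi_i\}}|v_\psi(w)|^2\Big)\,v_{\psi_i}(w)\otimes v_{\psi_i}(w).$$
This map has degree at most $6tn$ and satisfies $U_i(bw)=\psi_i(b)^2U_i(w)$.

Its norm $\prod_{\psi\in\Gamma\psi_i}|v_\psi(w)|^2$ is a $\Gamma$-invariant polynomial of degree at most $6tn\le k$. So the norm is constant on all of $Z$, and it is positive by (2). The polynomial
$$\theta_\chi(w)=\prod_{i=1}^s\frac{\langle U_i(w),U_i(z)\rangle}{|U_i(z)|^2}$$
has the required properties by the Cauchy–Schwarz inequality. □

The next fact is due to Domokos & Szabó (2011). We include its short proof.

**Lemma B.4** (Helly property)**.** *If every $n+1$ or fewer members of a family of cosets in $B$ intersect, then the whole family intersects.*

***Proof.*** Cosets split over Sylow subgroups, so assume that $B$ is a $p$-group, written additively. Take a minimal non-intersecting subfamily $C_0,\dots,C_j$, so that $j>n$. Choose points $x_i\in\bigcap_{l\ne i}C_l$. By the Burnside basis theorem, one of the $j$ differences $x_i-x_0$ is an integer combination of the others. Then $x_i$ is an integer affine combination of points of $C_i$. So $x_i\in C_i$, a contradiction. □

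**Lemma B.5** (separation with a constant gap)**.** *Let $z,z'\in Z$ lie in different $B$-orbits, and let $\delta=1/1600$. There is a real $B$-invariant polynomial $\rho$ of degree at most $3(n+1)d$ with*
$$0\le\rho\le1\text{ on }Z,\qquad\rho(z)=1,\qquad\rho(z')\le1-\delta.$$

***Proof.*** Take the polynomials $\theta_\chi$ for $z$, and set $\varepsilon=1/20$. Consider all products $f=\theta_{\chi_1}\cdots\theta_{\chi_j}$ with $\chi_i\in K$, $\sum\chi_i=0$, and $j\le3(n+1)$. They are $B$-invariant.

If $|f(z')-1|>\varepsilon$ for one of them, then $\rho=(1+\operatorname{Re}f)/2$ works, because $1-\operatorname{Re}f\ge|f-1|^2/2$ on $Z$. So assume that $|f(z')-1|\le\varepsilon$ for all these products.

*Step 1: aligning $n+1$ groups.* We use the Fourier analysis of the linearity test, as in Bellare et al. (1996). Let $L$ be a sum of at most $n+1$ groups $K_O$. Write each $\chi\in L$ as a sum of at most $n+1$ elements $\chi_i\in K$, using one term if $\chi\in K$. Put $\Theta(\chi)=\prod_i\theta_{\chi_i}(z')$. Then $\Theta(0)=1$, $|\Theta|\le1$, and
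$$|\Theta(\chi)\Theta(\psi)\Theta(-\chi-\psi)-1|\le\varepsilon\quad\text{for all }\chi,\psi\in L.\tag{3}$$

Expand $\Theta=\sum\alpha_\lambda\lambda$ in the characters $\lambda$ of $L$. Averaging (3) gives $|\sum\alpha_\lambda^3-1|\le\varepsilon$, while $\sum|\alpha_\lambda|^2\le1$. So some coefficient $\alpha=\alpha_\lambda$ has $|\alpha|\ge1-\varepsilon$.

The function $\Theta'=\Theta\bar\lambda$ also satisfies (3) and has mean $\alpha$. For fixed $\chi$, the mean of $\Theta'(\psi)\Theta'(-\chi-\psi)$ over $\psi$ differs from $\alpha^2$ by at most $1-|\alpha|^2\le2\varepsilon$. Hence $|\alpha^2\Theta'(\chi)-1|\le3\varepsilon$. The case $\chi=0$ gives $|\alpha^2-1|\le3\varepsilon$, so $|\Theta(\chi)-\lambda(\chi)|\le6\varepsilon$ on $L$. By duality, $\lambda(\chi)=\chi(b)$ for some $b\in B$.

*Step 2: aligning all groups.* Put
$$B_O=\{b\in B:|\theta_\chi(z')-\chi(b)|\le6\varepsilon\text{ for all }\chi\in K_O\}.$$
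By Step 1, any $n+1$ or fewer of these sets intersect. If $b,b'\in B_O$, the numbers $\chi(b^{-1}b')$, $\chi\in K_O$, form a group of roots of unity within distance $12\varepsilon<1$ of 1. Such a group is trivial. So $B_O$ is a coset of the annihilator of $K_O$.

Lemma B.4 gives an element $b$ common to all $B_O$. After replacing $z'$ with $b^{-1}z'$, we have
$$|\theta_\chi(z')-1|\le6\varepsilon\quad\text{for all }\chi\in K.\tag{4}$$

*Step 3: magnifying the disagreement.* Since $z\ne z'$, some function $x=x_\omega$ or $x=1-x_\omega$ has $x(z)=1$ and $x(z')=0$. Define
$$g(b)=x(bz)\,\big(1-x(bz')\big),\qquad b\in B.$$
This function takes the values 0 and 1, and equals 1 at the identity. In its Fourier expansion $g=\sum g_\xi\xi$, each occurring character has the form $\xi=\chi_\xi+\psi_\xi$ with $\chi_\xi,\psi_\xi\in K$.

Let $\mathbb E_b$ denote the mean over $B$, and write $\|g\|^2=\mathbb E_b|g(b)|^2$. Put
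$$q=\sum_\xi g_\xi\,\theta_{\chi_\xi}\theta_{\psi_\xi},\qquad\rho(w)=\frac{\mathbb E_b\,x(bw)\,|q(bw)|^2}{\|g\|^2}.$$
The polynomial $\rho$ is $B$-invariant and has degree at most $4d+1\le3(n+1)d$.

For $w\in Z$, the Fourier coefficients of $b\mapsto q(bw)$ are $g_\xi\theta_{\chi_\xi}(w)\theta_{\psi_\xi}(w)$. Parseval's identity gives $0\le\rho(w)\le1$. Also $q(bz)=g(b)$, so $\rho(z)=1$. Finally, $g(b)=0$ whenever $x(bz')=1$. By (4) and Parseval's identity,
$$\rho(z')\le\frac{\mathbb E_b|q(bz')-g(b)|^2}{\|g\|^2}\le(12\varepsilon)^2<1-\delta.\qquad\square$$

We now regard $B$-invariant polynomials as functions on the set $Y=Z/B$ of $B$-orbits. For a non-zero function $W\ge0$ on $Y$, define its *spread*
$$\Phi(W)=\frac{\sum_{y\in Y}W(y)}{\max_{y\in Y}W(y)}\ge1.$$

The group $L_*=\langle S(z)\rangle=\sum_OL_O$ is independent of $z\in Z$, and its annihilator is the stabilizer of $z$ in $A$. So every $A$-orbit in $Z$ consists of $T=|L_*\cap\hat A_0|$ orbits of $B$. Each of the two $\Gamma$-orbits therefore consists of between $T$ and $JT$ orbits of $B$, all of equal size.

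**Lemma B.6** (initial weight)**.** *Some $B$-invariant polynomial $W_0\ge0$ of degree at most $6n\nu$ has $\Phi(W_0)\le2J$.*

***Proof.*** Fix $z\in Z$. For each exceptional prime $p$, the Burnside basis theorem shows that the $p$-component of $L_*$ is generated by the $p$-components of at most $n$ elements of $S(z)$. By (1), every $\psi\in L_*\cap\hat A_0$ is a sum of at most $3n\nu$ elements of $S(z)$.

So some coordinate of $v_\psi^{3n\nu}$ is non-zero on $Z$. These $T$ functions are $B$-invariant and transform by distinct characters of $A$. Hence they span a $T$-dimensional subspace of $\mathbb C^Y$.

The orthogonal projection $\Pi$ onto this subspace has trace $T$, while $|Y|\le2JT$. So $\Pi_{yy}\ge1/(2J)$ for some $y$. The $y$-th column $f$ of $\Pi$ satisfies $\sum_Y|f|^2=f(y)=\Pi_{yy}$. Thus $W_0=|f|^2$ has $\Phi(W_0)\le1/\Pi_{yy}\le2J$. □

The last step is a weighted halving argument, similar in spirit to the winnowing of real-valued functions in Aaronson & Drucker (2014).

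***Proof of Theorem 4.1.*** Start with $W=W_0$. Suppose that $W$ is largest at $y$ and that $W(y')\ge W(y)/2$ for some $y'\ne y$. Take $\rho$ from Lemma B.5 with $\rho(y)=1$ and $\rho(y')\le1-\delta$.

The non-negative functions $W\rho$ and $W(1-\rho)$ add up to $W$. Their maxima are positive and add up to at least $(1+\delta/2)W(y)$. So one of them has spread at most $\Phi(W)/(1+\delta/2)$. Replace $W$ with this function and repeat.

Since the spread is at least 1, the process stops after $O(\log J)$ steps. After rescaling, we have
$$W(y)=1,\qquad W<\tfrac12\text{ on }Y\setminus\{y\},\qquad\sum_YW\le2J.$$
Let $j$ be the least integer with $2^j>4J^2$. The mean of $W^j$ on the $\Gamma$-orbit containing $y$ is at least $1/(JT)$. Its mean on the other orbit is at most $2J\cdot2^{1-j}/T<1/(JT)$. As $Z$ is a $k$-pair, this forces
$$k<\deg W^j\le O(\log J)\big(6n\nu+O(\log J)\cdot3(n+1)d\big)=O(n^7\log^3n).$$
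The assumption $k\ge6tn$ and the loss $2t\lceil\log_2J\rceil$ in Lemma B.2 are both of smaller order. □

## C PROOF OF THEOREM 4.2 FOR EUCLIDEAN GRAPHS

**Lemma C.1** (the bound of Alon et al. (1989))**.** *Any finite group has $r(\Gamma)\le1+\log_2|\Gamma|$.*

***Proof.*** Two distinct orbits contain at most $2|\Gamma|$ patterns. Repeatedly choose a coordinate that is not constant on the remaining patterns, and keep those with its less frequent value. One pattern remains after at most $1+\log_2|\Gamma|$ steps. The product of the corresponding factors $x_\omega$ or $1-x_\omega$ has a non-zero mean on exactly one orbit. □

***Proof of Theorem 4.2(b,c).*** *Upper bounds.* The bound in (b) follows from Lemma 3.6 and Theorem 4.1.

For rational coordinates, the group $\Gamma$ in Lemma 3.6 acts faithfully on the rational span of $V(G)$, so it embeds in $\mathrm{GL}_n(\mathbb Q)$. By Minkowski (1887), the exponent of a prime $p$ in $|\Gamma|$ is then at most $\sum_{j\ge0}\lfloor n/(p^j(p-1))\rfloor$. Mertens' estimate gives
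$$\log_2|\Gamma|\le n\sum_{p\le n+1}\frac{p\log_2p}{(p-1)^2}=n\log_2n+O(n).$$
Lemmas 3.6 and C.1 now give the bound in (c).

*Lower bounds.* In Example 3.5, let $I_i\subset\{1,\dots,\ell\}$ be the set of positions of ones in the binary expansion of $i$. The graph $G_n$ encodes the pattern $z=\{(i,j):j\in I_i\}$ as in Lemma 3.3(a), where $\Gamma$ is the group of even permutations of the axes. For a transposition $\tau$, the pattern $\tau z$ gives a mirror image of $G_n$.

A rotation between these graphs must permute the vertices of norm 1, so it is an even permutation of the axes. No such permutation maps $z$ to $\tau z$, since the sets $I_i$ are distinct.

Consider a monomial $f=\prod_i\prod_{j\in X_i}x_{(i,j)}$. Then
$$\sum_{\pi\in S_n}\operatorname{sign}(\pi)f(\pi z)=\det\big(\mathbf 1[X_i\subset I_l]\big)_{i,l=0}^{n-1}.$$
Suppose that this determinant is non-zero. No row vanishes, so each $X_i$ is contained in some $I_l$. Deleting binary ones decreases a number, so $X_i$ is itself one of $I_0,\dots,I_{n-1}$. No two rows coincide, so the $X_i$ are a permutation of these sets. Hence $\deg f=\beta(n)$.

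Thus $z,\tau z$ have equal $h$-decks for all $h<\beta(n)$, and Lemma 3.3(a) gives $h(n)\ge h_{\mathbb Q}(n)\ge\beta(n)$. The digit of weight $2^{j-1}$ equals 1 in at least $(n-2^{j-1})/2$ of the numbers $0,\dots,n-1$. Since $2^\ell<2n$, we get $\beta(n)\ge\frac12n\log_2n-n$. □

***Proof of Theorem 4.2(d).*** *Lower bounds.* Failures of 3-decks for cyclic groups are known from Grünbaum & Moore (1995) and Keleti & Kolountzakis (2006). We need a version in which the two patterns are mirror images.

For distinct odd primes $p,q,q'$, let $\mathbb Z_{pqq'}$ act by translations on $\mathbb Z_{pq}\sqcup\mathbb Z_{pq'}$. Put $I=\{-\frac{p-1}2,\dots,\frac{p-1}2\}$ and $z_\pm=(I\pm q)\sqcup I$. Negation swaps $z_+$ and $z_-$. A translation from $z_-$ to $z_+$ would be congruent to both $2q$ and $0$ modulo $p$, which is impossible.

Apply a uniformly random translation and condition on its residue modulo $p$. The two cycles then move independently. The probability that a given point is covered does not depend on this residue, because $I$ meets each class modulo $p$ once.

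A monomial of degree at most 3 uses at most one variable from one of the cycles. So its mean is the product of the means of its parts on the two cycles, and is the same for $z_+$ and $z_-$. Lemma 3.3(b) gives $h(2)\ge4$.

Construct $z'_\pm$ in the same way from three other odd primes. The product of the two cyclic groups is cyclic. Adding simultaneous negation gives a dihedral group, which embeds in $\mathrm{SO}(3)$. The patterns $(z_+,z'_+)$ and $(z_+,z'_-)$ lie in different dihedral orbits.

Let $\mu_\pm,\mu'_\pm$ denote means over the cyclic orbits of $z_\pm,z'_\pm$. Split a monomial as $ff'$ according to the two constructions. Its means on the two dihedral orbits differ by
$$\tfrac12\big(\mu_+(f)-\mu_-(f)\big)\big(\mu'_+(f')-\mu'_-(f')\big).$$
This vanishes unless both $f$ and $f'$ have degree at least 4. So $h(3)\ge8$.

*Upper bounds.* For a cyclic group, encode a pattern $z$ on $\{\omega_1,\dots,\omega_N\}$ by the function $a\mapsto\sum_j2^j(az)(\omega_j)$. Its correlations of order at most 6 are determined by the 6-deck of $z$, and its value at $a$ determines $az$. The theorem of Grünbaum & Moore (1995) quoted in Section 2 gives $r\le6$.

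Two orbits of a dihedral group split into at most four orbits of its cyclic subgroup of index 2. A generic invariant $\varphi$ of this subgroup of degree at most 6 separates them. The means of $\varphi$ and $\varphi^2$ on a dihedral orbit determine its unordered pair of values of $\varphi$. So $r\le12$ for dihedral groups.

Finite subgroups of $\mathrm{SO}(2)$ are cyclic. Those of $\mathrm{SO}(3)$ are cyclic, dihedral, or of order at most 60, in which case $r\le6$ by Lemma C.1. Lemma 3.6 gives $h(2)\le2+6$ and $h(3)\le3+12$. □

***Proof of Theorem 4.2(a).*** Example 3.4 covers $n=2$. The dihedral group above embeds in $\mathrm{SO}(n)$ for all $n\ge3$, so $h(n)\ge8$ covers $3\le n\le7$. Finally, $\beta(8)=12$ and $\beta(n+1)\ge\beta(n)+1$, so $h(n)\ge\beta(n)>n$ for all $n\ge8$. □
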